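# Benefits and Pitfalls of Outcome Rewards for Q-Learning-Based Planning: The Role of Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the graph model of language model planning of Wang et al. (2025), Q-learning succeeds with process rewards and collapses with outcome rewards. The collapse was proved for a table of independent logits. We ask what the outcome reward teaches the linear transformer of the same paper, whose feed-forward weights are shared by all targets. The sharing turns the outcome reward into an implicit process reward. Without a length penalty this is harmful: on every nondegenerate instance and under every exploring sampler, no stable point exists. With an explicit per-token penalty it is enough for planning. On sparse graphs whose edges occur among well-spread training pairs, on-policy fitted Q-learning from zero weights learns in $O(H)$ rounds to output shortest paths for exactly the pairs at distance at most $H$, where $H$ is set by the penalty. The more expressive table succeeds at distance $d$ with probability at most $2^{3-d}$, whatever the penalty. For data from a nearly perfect base model, we identify the implicit reward in closed form and find the exact range of successful penalties.

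## 1 Introduction

A plan is correct only if every step is legal, yet the cheapest feedback is a single verdict on the whole plan. Whether such an *outcome reward* can replace a step-by-step *process reward* is a basic question in reinforcement learning (RL) for language models.

Wang et al. (2025) study this question by treating planning as path finding in an unknown graph. They analyze Q-learning for a table of logits and for the linear transformer of Wang et al. (2024). With a process reward, both models recover adjacency and reachability. With an outcome reward, the table loses the graph structure. The fourth combination is not analyzed:

> *What does the linear transformer learn from the outcome reward?*

The transformer represents fewer functions than the table, so one might expect it to fail in the same way. However, the last step $j\to k$ of an episode with target $k$ trains a weight that every other target also reads. A verdict on one task can therefore become feedback on an intermediate step of another.

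We first study the limitations of the outcome reward (**Section 3**). The table's accuracy decays exponentially with distance, under every length penalty. The transformer solves a shortest-path problem for an implicit per-step reward. This reward has a positive cycle on every nondegenerate instance, so unpenalized training has no stable point.

We then show that a constant penalty per token makes the transformer an exact planner (**Section 4**). It learns shortest paths from scratch, with no supervised fine-tuning (SFT) and no step labels. On data from a good base model, its implicit reward becomes a reweighted form of the process reward that Wang et al. (2025) designed by hand. Finally, for every sampler, long plans require a penalty close to the divergence threshold.

To our knowledge, these are the first positive results for this Q-learning loss with the outcome reward. Appendix A discusses related work, and Appendices B and C contain the proofs.

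## 2 Preliminaries

### 2.1 Path Planning Data and Rewards

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes and no loops, and let $d(s,t)$ be its directed distance. The training set $D$ consists of ordered pairs of distinct nodes. Let $T$ be the set of targets that occur in $D$.

An *episode* draws $(s,t)$ uniformly from $D$ and starts at $s$. A sampler then emits nodes until it emits $t$. With target $i$ and current node $j$, it emits $k$ with probability $q(k\mid i,j)$. The possible step types are
$$X=\{(i,j,k): i\in T,\ j\in\mathcal V\setminus\{i\},\ k\in\mathcal V\}.$$
All sums over step types are restricted to $X$. The sampler is *exploring* if $q>0$ on $X$. Softmax sampling and $\epsilon$-exploration both qualify. We do not model the end-of-sequence token or a length cap.

An episode is *valid* if all its steps are edges. Its last step earns reward $1$ if it is valid and $0$ otherwise. In addition, every step pays a *length penalty* $c\ge0$. The case $c=0$ is the outcome reward of Wang et al. (2025).

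We use three statistics of the sampler:

- $N_{ijk}$ is the expected number of steps of type $(i,j,k)$ in an episode.
- $S_{jk}$ is the probability that an episode is valid and has last step $j\to k$.
- $\rho(i,j,k)=\mathbf 1[k=i]\,S_{jk}/N_{ijk}$ is the mean outcome reward of a step of type $(i,j,k)$.

For a finite dataset, $N$ and $S$ denote the corresponding averages over its episodes.

### 2.2 Models and Q-Learning Algorithms

The logits $Q(i,j,k)$ serve as Q-values. In the **table**, each logit is a free parameter. In the **linear transformer**,
$$Q(i,j,k)=\mathbf W^M[j,k]+\mathbf W^V[i,k].$$
Let $\mathcal L$ be the space of functions on $X$ of this form. Statements about uniqueness refer to logits, not weights.

Put $U_Q(i,k)=\max_{k'}Q(i,k,k')$ for $k\ne i$. We use the terminal convention $U_Q(i,i)=0$, as in the proof of Theorem 5.2 of Wang et al. (2025). With detached logits $\bar Q$, their expected loss is, up to a term independent of $Q$,
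$$\ell(Q;\bar Q)=\sum_{i,j,k}N_{ijk}\big(Q(i,j,k)-\rho(i,j,k)+c-U_{\bar Q}(i,k)\big)^2 .$$

*Gradient Q-learning* takes gradient steps on $\ell(\cdot\,;\bar Q)$ at $\bar Q=Q$. *Fitted Q-learning*, the target-network version (Ernst et al., 2005; Mnih et al., 2013), works in rounds:
$$Q_{\tau+1}=\arg\min_Q\ell(Q;Q_\tau).$$
Both have the same *stable points*, namely the $Q$ that minimize $\ell(\cdot\,;Q)$. Training is *on-policy* if the sampler is the softmax of $\bar Q$ at temperature one. Unless a dataset is specified, both algorithms use the expected loss.

## 3 Limitations of Outcome Rewards in Planning

### 3.1 Existing Findings and the Table

Theorem 5.1 of Wang et al. (2025) shows that, for $c=0$, all non-terminal logits of a stable table are equal for each target. A length penalty can break this tie, but it cannot repair the table.

**Theorem 3.1 (The table cannot plan).** *Fix any penalty and any exploring sampler. Let $Q$ be a stable point of the table, or the output of a fitted round. Decode at any temperature, or greedily with ties broken uniformly or in a fixed order. For any $s$ and any $t\in T$, the output is valid with probability at most $2^{3-d(s,t)}$.*

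### 3.2 The Implicit Process Reward of the Linear Transformer

Define the **implicit reward** $r$ as the orthogonal projection of $\rho$ onto $\mathcal L$, for the inner product $\langle f,g\rangle_N=\sum N_{ijk}f(i,j,k)g(i,j,k)$. It is characterized within $\mathcal L$ by the normal equations
$$\sum_jN_{ijk}\,r(i,j,k)=\mathbf 1[i=k]\sum_jS_{jk}\qquad(i\in T,\ k\in\mathcal V),\tag{V}$$
$$\sum_iN_{ijk}\,r(i,j,k)=S_{jk}\qquad(j,k\in\mathcal V).\tag{M}$$
Although $\rho$ vanishes on non-terminal steps, $r$ need not.

A *string* is any sequence of nodes, whether or not it follows edges. A string from $s$ to $t$ contains $t$ only at its end. Let $c_i^*$ be the largest mean of $r(i,\cdot,\cdot)$ over closed strings in $\mathcal V\setminus\{i\}$, including loops. The *critical penalty* is $c^*=\max_{i\in T}c_i^*$.

**Lemma 3.1 (Reduction to shortest paths).** *Suppose $N>0$ on $X$. A fitted round of the linear transformer is*
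$$Q_{\tau+1}(i,j,k)=r(i,j,k)-c+U_{Q_\tau}(i,k).\tag{1}$$
*If $c<c^*$, there is no stable point. If $c>c^*$, there is exactly one, and its greedy output maximizes the sum of $r-c$ over all strings from $s$ to $t$.*

This reduction is standard; compare Parr et al. (2008). The remaining results come from determining $r$.

Call a target $k$ *informative* if some training pair $(s,k)$ is joined by a path and some node $j\neq k$ has no edge to $k$.

**Theorem 3.2 (No stable point without a penalty).** *Suppose $|T|\ge3$ and at least two targets are informative. Then $c_i^*>0$ for every exploring sampler and every $i\in T$. Consequently, at $c=0$ the linear transformer has no stable point, on-policy or off-policy. For $c=0$, a fixed exploring sampler and any initialization:*

1. *under gradient Q-learning, the norm of the weights grows at least linearly in the sum of the step sizes;*
2. *under fitted Q-learning, from some round on, greedy decoding never emits the target, so accuracy is zero on every pair.*

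The reason is equation (V). It forces non-terminal steps into each node to have mean implicit reward zero. Any preference among these steps gives some of them a positive reward, and they can be joined into a profitable cycle. Zero accuracy is consistent with the outcome-reward experiments of Wang et al. (2025), although those use a nonlinear transformer.

**Takeaway 1: Weight sharing creates a process reward, but without a length penalty that reward pays the model to keep generating.**

## 4 Path Planning Capacities with a Length Penalty

### 4.1 Learning from Scratch

Let $\Delta\ge1$ bound the in-degrees of $\mathcal G$. Let $\kappa$ be the largest fraction of training pairs that contain any one node. Let $\mathcal G_D=(\mathcal V,\mathcal E\cap D)$ be the graph of edges that occur as training pairs.

We say that $Q$ *has horizon $H$* if, for all $t\in T$ and $s\ne t$, greedy decoding outputs

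- a shortest path of $\mathcal G_D$, when the distance from $s$ to $t$ in $\mathcal G_D$ is at most $H$;
- the two-node string $s,t$, otherwise.

This covers pairs outside $D$. If $D\supseteq\mathcal E$, it means that exactly the pairs with $d(s,t)\le H$ are solved, each by a shortest path.

**Theorem 4.1 (Exact planning from outcome rewards).** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $H\ge1$ be an integer, and suppose*
$$\frac\Delta n+\kappa\le\frac{\varepsilon_0}{H^2},\qquad c=\frac1{|D|}\cdot\frac{2H+1}{2H-1}.$$
*Run fitted Q-learning on the linear transformer from zero weights.*

1. *Under on-policy training, $Q_\tau$ has horizon $H$ for every $\tau\ge CH$. There is also an on-policy stable point with horizon $H$.*
2. *Suppose training uses a fixed dataset of $K\ge Cn|D|H^4\log(n/p)$ episodes with uniformly random tokens, where $0<p<1$. With probability at least $1-p$, the stable point is unique, has horizon $H$, and is reached in $2H+3$ rounds.*

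The penalty uses no information about the graph. The key estimate is that, up to a terminal bonus that does not affect decisions, the implicit reward is close to $1/|D|$ on edges of $\mathcal G_D$ and close to $0$ elsewhere. After the penalty, one invented edge costs as much as $H+\frac12$ real ones.

**Example (Blocksworld).** With $b$ blocks there are at least $b!$ configurations, the degrees are at most $b^2$, and the diameter is at most $2b$. For all large $b$, the theorem applies with $H=2b$ and with $D$ the set of all pairs. Every instance is then solved optimally, although the training episodes succeed with probability only $O(1/n)$.

**Example (long plans from short successes).** Let $\mathcal G$ be strongly connected, with degrees and diameter $n^{o(1)}$. Take $D=\mathcal E$, let $H$ be the diameter, and set $p=1/n$. Then $K=n^{2+o(1)}$ episodes suffice to solve all pairs. The expected number of valid episodes with three or more steps is at most
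$$K\sum_{m\ge3}\Delta^{m-1}n^{-m}=o(1).$$
So the model plans across the whole graph although, with high probability, it never sees a success longer than two steps. By contrast, Wang et al. (2024) show that SFT does not teach this architecture reachability through concatenation.

**Takeaway 2: Outcome rewards suffice for the linear transformer, in a setting where the more expressive table provably fails.**

### 4.2 Learning from a Base Model

We now turn to samplers that are almost always valid. Let the base model $q_0(k\mid i,j)$ be positive exactly when $(j,k)\in\mathcal E$, as for a random walk. Sample from
$$q_\alpha=(1-\alpha)q_0+\alpha/n .$$
Let $g_i(j)$ be the expected number of steps with target $i$ and current node $j$ under $q_0$, so that $g_j(j)=0$. Define
$$P(k\mid j)=\frac{g_k(j)}{\sum_ig_i(j)}.$$
This is the fraction of steps out of $j$ that are taken while the target is $k$.

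**Theorem 4.2 (Recovery of the process reward).** *Let $\mathcal G$ be strongly connected and not complete, with all in-degrees at least two. Let $D$ contain all pairs. Then*
$$\lim_{\alpha\to0}r(i,j,k)=\mathbf 1[k=i]-P(k\mid j)\,\mathbf 1[(j,k)\notin\mathcal E].\tag{2}$$
*Put*
$$\bar c=\min_{j\ne k,\ (j,k)\notin\mathcal E}\frac{P(k\mid j)}{d(j,k)-1}>0 .$$
*Fix $c>0$. For all sufficiently small $\alpha>0$, the linear transformer has a unique stable point. If $c<\bar c$, its greedy output is a shortest path for every pair. If $c>\bar c$, its greedy output is invalid for some pair.*

The process reward of Wang et al. (2025) is the right side of (2) with $P(k\mid j)$ replaced by $1$. The transformer thus derives both their target check and their adjacency check from final verdicts.

For simple random walk on an undirected vertex-transitive graph, the weight has an electrical meaning. Write $R$ for effective resistance. A walk from $s$ visits $j$ on average $\frac12\deg(j)(R_{sk}+R_{jk}-R_{sj})$ times before hitting $k$ (Tetali, 1991). Summing over $s$ gives $P(k\mid j)=R_{jk}/\sum_iR_{ji}$. An invented edge is therefore charged in proportion to the resistance between its endpoints.

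### 4.3 Long Plans Require a Nearly Critical Penalty

Theorem 4.1 reaches a longer horizon by lowering the penalty toward $1/|D|$. A restriction of this kind holds for every sampler. Let $\|r\|$ be the maximum of $|r(i,j,k)|$ over non-terminal steps.

**Theorem 4.3 (Near-criticality).** *Fix any exploring sampler and any $c>c^*$. If the greedy output of the stable linear transformer is valid for some pair at distance $d\ge3$, then*
$$c-c^*\le\frac{4\|r\|}{d-2}.$$

In Theorem 4.1(2), Lemma C.2 gives $\|r\|=O(1/|D|)$ and $c-c^*=\Omega(1/(H|D|))$. The bound is therefore tight up to a constant factor.

**Takeaway 3: The length penalty sets the planning horizon, and long horizons occur only near the divergence threshold.**

## 5 Conclusion

Whether Q-learning can plan from outcome rewards depends on the architecture. The table cannot. The linear transformer builds its own process reward, which causes divergence without a length penalty and gives exact shortest paths with a suitable one.

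Our convergence guarantees concern fitted Q-learning. Gradient Q-learning has the same stable points, but we do not prove that it reaches them. The logit gaps in Theorem 4.1 are small, and its guarantee is for greedy decoding. We have not optimized the constants or run experiments, and the extension to nonlinear transformers remains open.

## A More Related Works

**Planning with transformers.** The task and the linear transformer come from Wang et al. (2024). The loss and the two rewards come from Wang et al. (2025), the closest work to this one. Ran-Milo et al. (2026) and Yang et al. (2026) prove that RL can teach transformers graph traversal and search by direct policy optimization. We study one-step bootstrapping, where the verdict enters only the last step's loss.

**Process rewards from outcomes.** Efroni et al. (2021) and Jia et al. (2025) recover step rewards by regression on whole trajectories, assuming that the outcome is a sum of step rewards in a known class. Yuan et al. (2024) read step rewards from log-likelihood ratios. Sullivan and Koller (2025) show that GRPO induces them through shared prefixes. Here the verdict is a conjunction of step checks, no trajectory-level loss is used, and the step reward comes from sharing weights across targets. Transfer between goals also underlies universal value functions (Schaul et al., 2015) and hindsight replay (Andrychowicz et al., 2017), but no episode is relabeled here.

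**Function approximation.** Singh et al. (1994) and Kara (2026) analyze temporal-difference learning when the observed state is not Markov. In our setting, the hidden variable is the validity of the prefix. Baird (1995) gives examples of divergence. De Farias and Van Roy (2000) give examples without fixed points, and prove existence for on-policy softmax sampling in discounted problems. Theorem 3.2 concerns an undiscounted loss and rules out stable points on all nondegenerate instances, including on-policy.

## B Appendix for Section 3

### B.1 Proof of Theorem 3.1

For $k\ne t$, a fitted round sets $Q(t,j,k)=-c+U_{\bar Q}(t,k)$, which does not depend on $j$. A stable point is the case $\bar Q=Q$. So, conditional on not emitting $t$, the next token has a law $\nu$ that does not depend on the current node. We can therefore draw $Y_1,Y_2,\dots$ independently from $\nu$ and realize every finite output as $s,Y_1,\dots,Y_m,t$ for a random $m$.

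Write $d=d(s,t)$. The claim is trivial unless $4\le d<\infty$. Put $a=\lfloor(d-2)/2\rfloor$, and let $z$ be the first index with $d(Y_z,t)=1$.

Along a valid output, the distance to $t$ falls by at most one per step. Validity thus implies that $d-1\le z<\infty$ and that

- $Y_1,\dots,Y_a$ have distance at least $d-a\ge a+2$ from $t$;
- $Y_{z-a},\dots,Y_{z-1}$ have distance at most $a+1$ from $t$.

These $2a$ indices are distinct because $2a\le z-1$. Given $z$, the variables $Y_1,\dots,Y_{z-1}$ are independent and identically distributed. Let $y$ be the conditional probability that one of them has distance at most $a+1$. The two conditions then have probability $(y(1-y))^a\le4^{-a}\le2^{3-d}$. ∎

### B.2 Proof of Lemma 3.1

The function $(i,j,k)\mapsto U_Q(i,k)-c$ lies in $\mathcal L$, since it can be stored in $\mathbf W^V$. Projecting $\rho-c+U_Q$ onto $\mathcal L$ therefore gives (1).

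At a stable point,
$$U_Q(i,j)\ge r(i,j,k)-c+U_Q(i,k),\tag{3}$$
with equality for greedy $k$. Summing around closed strings gives $c\ge c^*$.

Now let $c>c^*$. Equality in (3) cannot hold around a closed string, so greedy decoding reaches $i$. Its total reward from $s$ is $U_Q(i,s)$, and by (3) no string earns more. This determines $U_Q$, and hence $Q$.

Conversely, the best total reward from each node is attained, because deleting a repetition increases the reward. These optimal values satisfy the Bellman equation, so they define a stable point through (1). ∎

### B.3 Proof of Theorem 3.2

**Positivity of $c_i^*$.** Suppose $c_i^*\le0$. For $j\ne i$, let $\phi(j)$ be the largest sum of $r(i,\cdot,\cdot)$ over strings in $\mathcal V\setminus\{i\}$ that start at $j$, allowing zero steps. Then $\phi$ is finite, and
$$r(i,j,k)\le\phi(j)-\phi(k)\qquad(j,k\ne i).$$
By (V), $\sum_jN_{ijk}(\phi(j)-\phi(k))\ge0$ for every $k\neq i$. Taking $k$ to maximize $\phi$ shows that $\phi$ is constant. Hence $r(i,j,k)\le0$, and (V) gives
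$$r(i,j,k)=0\qquad(j,k\ne i).\tag{4}$$

Choose an informative target $k\ne i$. Write $r(i',j,k)=m_j+v_{i'}$, normalized by $v_i=0$. By (4), $m_j=0$ for all $j\ne i$.

For each $i'\in T\setminus\{i,k\}$, equation (V) gives $v_{i'}=-\gamma_{i'}m_i$ with $\gamma_{i'}>0$. Since $S_{kk}=0$, equation (M) at $j=k$ reads
$$m_i\sum_{i'\in T\setminus\{i,k\}}N_{i'kk}\,\gamma_{i'}=0 .$$
The sum is positive because $|T|\ge3$. So all $m_j$ vanish, and $v_{i'}=0$ for $i'\ne k$.

Equation (M) now says that $N_{kjk}v_k=S_{jk}$ for every $j\ne k$. A node $j$ with no edge to $k$ gives $v_k=0$, so $S_{jk}=0$ for all $j$. But some training pair $(s,k)$ is joined by a path, and the sampler follows that path with positive probability. This contradiction proves $c_i^*>0$.

By Lemma 3.1, no stable point exists at $c=0$. This includes on-policy stable points, since each would be stable for the exploring sampler that it induces.

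For the remaining claims, fix $i\in T$ and a cycle $\Gamma$ of distinct nodes in $\mathcal V\setminus\{i\}$ whose total implicit reward is $a>0$.

**Gradient Q-learning.** Write $Q=\Phi\theta$, where $\theta$ is the weight vector, and regard $N$ as a diagonal matrix. Since $\rho-r$ is orthogonal to $\mathcal L$, a step of size $\eta$ is
$$\theta\leftarrow\theta+2\eta\,\Phi^\top Nf,\qquad f=r+U_Q-Q\in\mathcal L .$$
Every linear functional on $\mathcal L$ is an inner product with an element of $\mathcal L$. So there is a fixed vector $w$ such that
$$\langle\Phi w,f\rangle_N=\sum_{(j,k)\in\Gamma}f(i,j,k)\qquad\text{for all }f\in\mathcal L .$$
Each node of $\Gamma$ is entered and left once. The step therefore increases $w^\top\theta$ by
$$2\eta\Big(a+\sum_{(j,k)\in\Gamma}\big(U_Q(i,j)-Q(i,j,k)\big)\Big)\ge2\eta a .$$
Thus $\|w\|\,\|\theta_\tau\|\ge w^\top\theta_0+2a\sum_{\tau'<\tau}\eta_{\tau'}$.

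**Fitted Q-learning.** By (1), the sum of $U_{Q_\tau}(i,j)$ over the nodes of $\Gamma$ grows by at least $a$ per round. Applying (1) again shows that $\max_{k\ne i}Q_\tau(i,j,k)\to\infty$ for every $j\neq i$. The terminal logit equals $r(i,j,i)$ in every round $\tau\ge1$, so it is eventually never greedy. This holds for each of the finitely many targets. ∎

## C Appendix for Section 4

### C.1 Proof of Theorem 4.1

Set
$$\varepsilon=\frac{\varepsilon_0}{H^2},\qquad\mu=\frac1{|D|},\qquad\lambda=c-\mu=\frac{2\mu}{2H-1},\qquad e(j,k)=\mathbf 1[(j,k)\in\mathcal E\cap D].$$
Then $c=(H+\frac12)\lambda\le3\mu$, $\lambda\ge\mu/H$, and $n^{-2}\le\mu\le\kappa\le\varepsilon$.

Let $\pi(j,i)=\mu\,\mathbf 1[(j,i)\in D]$ and $\pi_i=\sum_j\pi(j,i)$. For $i\in T$, define
$$b_i=\frac{\sum_jS_{ji}}{\sum_jN_{iji}} .$$
This is the success rate of episodes with target $i$. Let $b_i^0$ be its value under the uniform sampler. All constants in $O(\cdot)$ are absolute, and $\varepsilon_0$ is chosen small enough after they are fixed.

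**Lemma C.1 (Nearly uniform samplers).** *Suppose $|n\,q(k\mid i,j)-1|\le\delta\le\frac12$ on $X$. Then*
$$nN_{ijk}=(1+O(\delta))\big(\pi_i+\pi(j,i)\big),\qquad nS_{jk}=\mu\big(e(j,k)+O(\delta+\varepsilon)\big).$$
*Moreover, $0\le b_i^0=O(1/n)$ and $b_i=b_i^0+O(\delta/n)$.*

*Proof.* Condition on target $i$. At each step, the probability of emitting $j\ne i$ is $1+O(\delta)$ times that of emitting $i$. Since $i$ is emitted exactly once, $j$ is emitted $1+O(\delta)$ times in expectation. Adding the episodes that start at $j$ and multiplying by $q(k\mid i,j)$ gives the estimate for $N$.

One-step episodes contribute $\mu e(j,k)(1+O(\delta))/n$ to $S_{jk}$. Counting backward, at most $\Delta^{m-1}$ valid strings with $m$ steps end in $j\to k$. Longer episodes therefore contribute at most
$$\mu\sum_{m\ge2}\Delta^{m-1}(2/n)^m=O(\mu\varepsilon/n).$$

For a given source and target, there are also at most $\Delta^{m-1}$ valid strings with $m$ steps. Each has probability $n^{-m}$ under the uniform sampler. Under $q$, this changes by at most $((1+\delta)^m-1)n^{-m}\le\delta(2/n)^m$. Summing over $m$ proves the last two claims. ∎

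**Lemma C.2 (The implicit reward).** *Let $\zeta\ge\varepsilon$ be at most a sufficiently small absolute constant. Suppose that $S\ge0$ vanishes outside $\mathcal E$ and that, for all indices,*
$$\Big|\frac{nN_{ijk}}{\pi_i+\pi(j,i)}-1\Big|\le\zeta,\qquad\Big|\frac{nS_{jk}}\mu-e(j,k)\Big|\le\zeta .$$
*Then*
$$r(i,j,k)=\mu\,e(j,k)+\mathbf 1[k=i]\,b_i+O(\zeta\mu).$$

*Proof.* The projection separates over $k$. If $k\notin T$, then $r(\cdot,\cdot,k)$ and $e(\cdot,k)$ both vanish. Fix $k\in T$, and put $w_{ij}=nN_{ijk}$ for $j\ne i$ and $w_{ii}=0$. For $j\neq i$ we have $\pi_i/2\le w_{ij}\le3\pi_i$. Since $\kappa\le\zeta$, the column sums satisfy
$$W_j:=\sum_iw_{ij}=(1+O(\zeta))\Big(1-\pi_j+\sum_i\pi(j,i)\Big)=1+O(\zeta).$$
The probability vectors $\nu_i(j)=w_{ij}/\sum_{j'}w_{ij'}$ satisfy
$$\frac1{6(n-1)}\le\nu_i(j)\le\frac6{n-1}\qquad(j\ne i).\tag{5}$$

Write $r(i,j,k)=m_j+v_i$, and let $\nu_im=\sum_j\nu_i(j)m_j$. Eliminating $v_i$ with (V) gives
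$$r(i,j,k)=m_j-\nu_im+\mathbf 1[i=k]\,b_k.\tag{6}$$

Put $a_j=nS_{jk}/W_j=\mu e(j,k)+O(\zeta\mu)$. At most $\Delta$ of the numbers $S_{jk}$ are nonzero. By (5),
$$\nu_ia=O(\varepsilon\mu),\qquad w_{kj}b_k=\nu_k(j)\sum_{j'}nS_{j'k}=O(\varepsilon\mu).$$
Substitute (6) into (M) and set $x=m-a$. This yields
$$x_j=\sum_i\frac{w_{ij}}{W_j}\,\nu_ix+O(\varepsilon\mu).\tag{7}$$

Let $\operatorname{osc}x=\max_jx_j-\min_jx_j$. By (5), any two of the vectors $\nu_i$ share mass at least $(n-2)/(6(n-1))\ge1/12$. Hence the numbers $\nu_ix$ lie in an interval of length $\frac{11}{12}\operatorname{osc}x$. The sum in (7) is a convex combination of them, so
$$\operatorname{osc}x\le\tfrac{11}{12}\operatorname{osc}x+O(\varepsilon\mu).$$
Thus $\operatorname{osc}x=O(\varepsilon\mu)$, and $m_j-\nu_im=a_j+O(\varepsilon\mu)$. Equation (6) completes the proof. ∎

**Lemma C.3 (Value iteration with small errors).** *Suppose that, for $\tau\ge\tau_0$, recursion (1) holds with a reward $r_\tau$ that may depend on $\tau$. Suppose there are numbers $\beta_i$ and $A\ge0$ such that $U_{Q_{\tau_0}}(i,j)\le\beta_i+A\lambda$ for $j\neq i$, and*
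$$\big|r_\tau(i,j,k)-\mu e(j,k)-\mathbf 1[k=i]\,\beta_i\big|\le\frac\lambda{20H}.\tag{8}$$
*Then $Q_{\tau+1}$ has horizon $H$ whenever $\tau-\tau_0\ge2(A+H+1)$. If $r_\tau$ does not depend on $\tau$, this $Q_{\tau+1}$ is the unique stable point.*

*Proof.* Fix $i$ and put $\xi=1/(20H)$. Define the ideal cost $\omega(j,k)$ to be $1$ if $e(j,k)=1$, and $H+\frac12$ otherwise. Let $d_D(j)$ be the distance from $j$ to $i$ in $\mathcal G_D$, and let
$$h(j)=\min\{d_D(j),\,H+\tfrac12\}.$$
For $j\ne i$, consider $\omega(j,k)+h(k)$ as a function of $k$.

- If $d_D(j)\le H$, it equals $d_D(j)$ on first steps of shortest paths. It is at least $d_D(j)+\frac12$ on all other steps.
- If $d_D(j)>H$, it equals $H+\frac12$ at $k=i$. It is at least $H+1$ on all other steps.

So $h$ is the optimal ideal cost, attained by strings of at most $H$ steps. The moves required by horizon $H$ beat all others by at least $\frac12$.

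Put $J_\tau(j)=(\beta_i-U_{Q_\tau}(i,j))/\lambda$ for $j\ne i$, and $J_\tau(i)=0$. By (1) and (8),
$$\frac{\beta_i-Q_{\tau+1}(i,j,k)}\lambda=\omega_\tau(j,k)+J_\tau(k),\qquad|\omega_\tau-\omega|\le\xi\le\xi\omega.\tag{9}$$

Unroll this recursion for $L=\tau-\tau_0$ rounds. Then $J_\tau(j)$ is the least cost of a string that either reaches $i$ within $L$ steps, or stops elsewhere after $L$ steps and pays $J_{\tau_0}\ge-A$. A string of the second kind costs at least $L/2-A\ge H+1$. The direct step to $i$ is cheaper, so only the first kind matters. It follows that
$$(1-\xi)h\le J_\tau\le(1+\xi)h .$$
The scores in (9) are therefore within $\xi(H+\frac32)\le\frac18$ of their ideal values. This preserves the gap, so $Q_{\tau+1}$ has horizon $H$.

If $r_\tau$ is constant, all step costs are positive, so $c>c^*$. Strings with more than $L$ steps also cost more than the direct step. Hence $J_\tau$ is the optimal cost over all strings, and Lemma 3.1 gives the last claim. ∎

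**Proof of part 1.** We first show that two rounds bring the logits close to $b_i^0$.

The sampler of $Q_0=0$ is uniform. Lemmas C.1 and C.2 give
$$Q_1(i,j,k)=\mathbf 1[k=i]\,b_i^0+O(\mu).$$
Since $b_i^0\ge0$, we have $U_{Q_1}(i,j)=b_i^0+O(\mu)$ for $j\ne i$.

The softmax of $Q_1$ satisfies Lemma C.1 with $\delta=O(1/n+\mu)=O(\varepsilon)$. Its success rates are
$$b_i=b_i^0+O(n^{-2}+\mu/n)=b_i^0+O(\mu).$$
By Lemma C.2 and (1), there is an absolute constant $B\ge4$ with $|Q_2(i,j,k)-b_i^0|\le B\mu$ on $X$.

Let $\mathcal B$ be the set of $Q\in\mathcal L$ that satisfy, on $X$,
$$-2B\mu\le Q(i,j,k)-b_i^0\le B\mu,\qquad Q(i,j,i)-b_i^0\ge-B\mu .$$
It contains $Q_2$. We claim that an on-policy round maps $\mathcal B$ into itself.

For $Q\in\mathcal B$, the softmax sampler has $\delta=O(\mu)$. Hence $b_i=b_i^0+O(\mu/n)$, and Lemma C.2 gives
$$r(i,j,k)=\mu e(j,k)+\mathbf 1[k=i]\,b_i^0+O(\varepsilon\mu).$$
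Since $\varepsilon\mu\le\varepsilon_0\lambda/H$, this implies (8) with $\beta_i=b_i^0$ when $\varepsilon_0$ is small.

In particular, $r-c-\mathbf 1[k=i]\,b_i^0$ lies in $[-4\mu,0]$. Also, $|U_Q(i,k)-b_i^0|\le B\mu$ for $k\ne i$. So the new terminal logits lie in $b_i^0+[-4\mu,0]$, and the others lie in $b_i^0+[-(B+4)\mu,B\mu]$. This proves the claim.

Lemma C.3 now applies with $\tau_0=2$ and $A=BH$. Thus $Q_\tau$ has horizon $H$ for all $\tau\ge CH$.

The set $\mathcal B$ is compact and convex, and the round map is continuous. Brouwer's theorem gives an on-policy stable point in $\mathcal B$. Lemma C.3, applied to the constant sequence at that point, shows that it has horizon $H$.

**Proof of part 2.** We use the following form of Bernstein's inequality. Suppose $Y\ge0$ and $\mathbb EY^m\le m!\,C_1^m\,\mathbb EY$ for all $m\ge2$, with $C_1$ absolute. Then the mean of $K$ independent copies deviates from $\mathbb EY$ by more than $x$ with probability at most
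$$2\exp\Big(-\Omega\Big(\frac{Kx^2}{\mathbb EY+x}\Big)\Big).$$

Let $Y$ count the steps of type $(i,j,k)$ in one uniform episode. Then $\mathbb EY=(\pi_i+\pi(j,i))/n\ge\mu/n$. If $k=i$, then $Y\le1$. Otherwise, each further occurrence requires emitting $k$ before $i$, which has probability $\frac12$. In both cases,
$$\Pr(Y\ge m+1)\le2^{-m}\,\mathbb EY,$$
which implies the moment condition. Each empirical $S_{jk}$ is a mean of Bernoulli variables with expectation $O(\mu/n)$.

Apply the inequality and take a union bound over at most $2n^3$ quantities. If $K$ is at least a large multiple of $n|D|\varepsilon^{-2}\log(n/p)$, then with probability at least $1-p$:

- every empirical $N_{ijk}$ has relative error at most $\varepsilon$;
- every empirical $S_{jk}$ has additive error at most $\varepsilon\mu/n$.

On this event, Lemmas C.1 and C.2 apply with $\delta=0$ and $\zeta=O(\varepsilon)$. They give (8), with $\beta_i$ equal to the empirical success rate. Since $U_{Q_0}=0\le\beta_i$, Lemma C.3 applies with $\tau_0=A=0$. Hence $Q_{2H+3}$ is the unique stable point and has horizon $H$. ∎

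### C.2 Proof of Theorem 4.2

**The limiting reward.** Fix $k$ and write $r(i,j,k)=m_j+v_i$, normalized by $v_k=1$. Equations (V) and (M) form a linear system in the remaining unknowns.

If $(j,k)\notin\mathcal E$, then $q_\alpha(k\mid i,j)=\alpha/n$ and $S_{jk}=0$. Divide equation (M) for each such $j$ by $\alpha/n$. By strong connectivity, the base model reaches each target in finite expected time. So all coefficients of the rescaled system converge as $\alpha\to0$.

We solve the limiting system. Let $N^0$ be the counts under $q_0$, and put $\tilde v_i=v_i-\mathbf 1[i=k]$. Every episode of $q_0$ is valid, so $S_{jk}\to N^0_{kjk}$ for $j\ne k$. Equations (V), together with (M) for the in-neighbors $j$ of $k$, then say that the array $N^0_{ijk}(m_j+\tilde v_i)$ has zero row and column sums. Multiplying these sums by $\tilde v_i$ and $m_j$ and adding gives
$$\sum_{i,j}N^0_{ijk}(m_j+\tilde v_i)^2=0 .$$

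Since $D$ contains all pairs, $N^0_{ijk}>0$ whenever $(j,k)\in\mathcal E$ and $i\ne j$. Taking $i=k$ gives $m_j=0$ for every in-neighbor $j$ of $k$. Every $i$ differs from at least one in-neighbor, so $\tilde v_i=0$ for all $i$. The remaining equations read
$$\sum_ig_i(j)\big(m_j+\mathbf 1[i=k]\big)=0,$$
and they give $m_j=-P(k\mid j)$ for $(j,k)\notin\mathcal E$.

The limiting system thus has exactly one solution, so its matrix has full column rank. The solutions for $\alpha>0$ therefore converge to it. This proves (2).

**The range of penalties.** For $j\ne k$, the pair $(j,k)$ is in $D$, so $P(k\mid j)>0$. Hence $\bar c>0$.

By (2), $c^*\to0$ as $\alpha\to0$. For small $\alpha$, Lemma 3.1 therefore gives a unique stable point. Its greedy output is an optimal string and has no repeated node. There are finitely many such strings, so strict comparisons in the limit persist for small $\alpha$.

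In the limit, every string from $s$ to $t$ earns the same terminal bonus. An edge costs $c$, and a non-edge $j\to k$ costs $c+P(k\mid j)$.

If $c<\bar c$, every non-edge with $j\ne k$ costs more than $c\,d(j,k)$. By the triangle inequality, a string containing one costs more than $c\,d(s,t)$. So the optimal strings are exactly the shortest paths.

If $c>\bar c$, take a pair $(j,k)$ that attains the minimum defining $\bar c$. The invalid string $j,k$ costs less than $c\,d(j,k)$, and so it beats every valid path. ∎

### C.3 Proof of Theorem 4.3

Let the valid greedy output be $u_1,\dots,u_m,i$, so that $m\ge d$. Put
$$W=\sum_{a=1}^{m-1}r(i,u_a,u_{a+1}).$$

By Lemma 3.1, this output is at least as good as the string $u_1,u_m,i$. The two strings have the same last step, so
$$W-(m-1)c\ge-\|r\|-c .$$

Adding the step $u_m\to u_1$ to $u_1,\dots,u_m$ gives a closed string with $m$ steps. Since $c^*\le\|r\|$,
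$$W-\|r\|\le mc^*\le(m-2)c^*+2\|r\| .$$

Combining the two inequalities gives $(m-2)(c-c^*)\le4\|r\|$. The claim follows because $m\ge d$. ∎
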